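# THE NUMBER OF CONTINUOUSLY CHOSEN MATRIX PENCILS NEEDED FOR PARALLEL FACTOR ANALYSIS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Without noise, the simultaneous matrix decompositions used in Parallel Factor Analysis can be read off from one matrix pencil, provided its eigenvalues are distinct. We ask how many pencils, each depending continuously on the tensor, are needed if one of them must always have this property. For $(R\times R\times R)$ tensors with nonsingular factor matrices, $R\geqslant3$, and pencils of slice combinations, the answer is exactly $R(R-1)/2+1$. This holds over $\mathbb C$ and, for odd $R$, over $\mathbb R$. Any smaller set fails on a tensor with unitary factor matrices.

We then admit arbitrary eigenvalue problems, over the same field, with one eigenvalue per term. For $(R\times R\times K)$ tensors with two nonsingular factor matrices and no collinear columns in the third, the number needed is of order $R\min(R,K)$ when $R\geqslant5$ and $K\geqslant3$. It is asymptotic to $R^2/2$ when $K\geqslant2R-1$.

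## 1. INTRODUCTION

The Parallel Factor model (PARAFAC) [1] writes an $(I_1\times I_2\times I_3)$ tensor over $\mathbb F=\mathbb R$ or $\mathbb C$ as a shortest sum of rank-1 terms,

$$\mathcal A=\sum_{r=1}^R U_r^{(1)}\circ U_r^{(2)}\circ U_r^{(3)}. \tag{1}$$

The vectors $U_r^{(n)}$ are the columns of the factor matrices $\mathbf U^{(n)}$.

De Lathauwer [2] turns (1) into a simultaneous matrix decomposition in two situations. In Case 1, $\mathbf U^{(1)}$ and $\mathbf U^{(2)}$ have full column rank, and the matrices are the slices of $\mathcal A$; see also [3]. In Case 2, $\mathbf U^{(3)}$ has full column rank, and the matrices solve a linear system built from $(2\times2)$ minors. In both cases, two combinations of the matrices determine the noise-free solution as soon as their pencil has distinct eigenvalues [4]. Such a pencil also initializes the iteration in [2].

The choice of pencil matters. Beltrán, Breiding and Vannieuwenhoven [5] proved that algorithms based on a fixed pair of slice combinations are numerically unstable, because a well-conditioned tensor can have a nearly degenerate pencil. Other methods choose the pencil at random [6], or use several pencils that each split off groups of terms [7].

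A simpler remedy suggests itself: adapt the pencil to the tensor, prepare a few such candidates, and keep the best. In this paper we ask how many candidates this takes. To our knowledge the question has not been considered. For complex cubic tensors with nonsingular factor matrices and $R\geqslant3$, we show that $R(R-1)/2$ continuously adapted pencils of slices always degenerate together somewhere, and that one more suffices. Our bounds concern exact data and ask that a single candidate separate all terms. They place no restriction on the methods of [6, 7] or on the simultaneous decomposition itself.

The lower bounds use the cup product argument for coverings, developed by Schwarz [8] and brought to numerical analysis by Smale [9]. Related arguments on flag and Stiefel manifolds were used to count Auerbach bases and other configurations in [10, 11], and the cohomology of unordered flag manifolds is studied in [12]. Our task is to find the classes that a separating pencil forces to vanish, and long nonzero products of these classes.

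Section 2 treats pencils of slices in Case 1. Section 3 treats arbitrary eigenvalue problems. Section 4 gives upper and lower bounds in Case 2.

## 2. CASE 1: PENCILS OF SLICES

Let $\delta=\dim_{\mathbb R}\mathbb F$, and let $\mathbb P^n$ be projective space over $\mathbb F$. For real data, "unitary" means orthogonal. We denote by $\mathsf T(R,K)$ the set of $(R\times R\times K)$ tensors (1) in which $\mathbf U^{(1)}$ and $\mathbf U^{(2)}$ are nonsingular and any two columns of $\mathbf U^{(3)}$ are linearly independent. The subset of $\mathsf T(R,R)$ with $\mathbf U^{(3)}$ nonsingular is $\mathsf T^\circ(R)$.

A matrix $\mathbf G\in\mathbb F^{2\times K}$ combines the slices $\mathbf A_k$ into the pencil

$$\mathbf B=\sum_k g_{1k}\mathbf A_k,\qquad \mathbf C=\sum_k g_{2k}\mathbf A_k .$$

We say that $\mathbf G$ *separates* $\mathcal A$ if

$$\det[\mathbf GU_r^{(3)},\ \mathbf GU_s^{(3)}]\neq0\qquad\text{for all } r<s. \tag{2}$$

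This means that the pencil is regular and that its eigenvalues $[\mathbf GU_r^{(3)}]\in\mathbb P^1$ are distinct. If (2) fails, a term disappears from the pencil or two terms merge, and the pencil no longer determines the factors.

A *pencil rule* is a continuous map $\mathcal A\mapsto\mathbf G(\mathcal A)$, defined on an arbitrary set of tensors. A collection of rules is *complete* for a class if each tensor in the class is separated by at least one rule that is defined there. Since the domains are arbitrary, a discontinuous strategy with $N$ continuous pieces counts as $N$ rules.

**Theorem 1** *Let $R\geqslant3$, and let $P(R)$ be the least number of pencil rules that is complete for $\mathsf T^\circ(R)$. If $\mathbb F=\mathbb C$, or if $\mathbb F=\mathbb R$ and $R$ is odd, then*

$$P(R)=\binom R2+1 .$$

*If $\mathbb F=\mathbb R$ and $R$ is even, then $\binom{R-1}2+1\leqslant P(R)\leqslant\binom R2+1$.*

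*The lower bounds already hold for tensors with three unitary factor matrices. The upper bound is attained by rules that are defined on all of $\mathsf T^\circ(R)$ and are constant on these tensors.*

Thus, for complex tensors with unitary factor matrices, adapting to the data does not save a single pencil.

We start with the upper bound.

**Lemma 1** *The terms of a tensor in $\mathsf T(R,K)$ are unique up to order. Locally on $\mathsf T(R,K)$ they can be numbered so as to depend continuously on the tensor.*

*Proof.* This is the argument of [4]. Given a decomposition as in the definition of $\mathsf T(R,K)$, choose $\mathbf G$ satisfying (2) with $\mathbf C$ nonsingular. For this tensor and all nearby ones, $\mathbf{BC}^{-1}$ exists and has simple eigenvalues. In any decomposition with $R$ terms, the columns of $\mathbf U^{(1)}$ form a basis of eigenvectors of $\mathbf{BC}^{-1}$. The terms are therefore obtained by multiplying the tensor in the first mode by the spectral projectors, which vary continuously. ∎

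The next lemma is a standard dimension count, of the kind used for test sets in [13].

**Lemma 2** *Let $\ell_1(z),\dots,\ell_R(z)$ be distinct lines in $\mathbb F^n$, depending smoothly on a point $z$ of a manifold of real dimension $\delta d$. Almost all $\mathbf G_0,\dots,\mathbf G_d\in\mathbb F^{2\times n}$ have the following property: for every $z$, some $\mathbf G_j$ maps these lines to $R$ distinct lines of $\mathbb F^2$.*

*Proof.* Let $D$ be the real dimension of the space of tuples $(\mathbf G_0,\dots,\mathbf G_d)$. Fix a pair $r_j<s_j$ for each $j$. The conditions that $\mathbf G_j$ have rank 1 or rank 0 on the plane $\ell_{r_j}(z)+\ell_{s_j}(z)$ have real codimension $\delta$ and $4\delta$. Hence the points $(z,\mathbf G_0,\dots,\mathbf G_d)$ at which all these restrictions are singular form finitely many manifolds of dimension at most $\delta d+D-\delta(d+1)<D$. Their projections to the space of tuples have measure zero. There are finitely many choices of pairs. ∎

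Let $\mathrm{Fl}_R$ be the flag manifold of ordered $R$-tuples $(\ell_1,\dots,\ell_R)$ of mutually orthogonal lines in $\mathbb F^R$. Its real dimension is $\delta\binom R2$. Lemma 2, applied to $\mathrm{Fl}_R$, gives $\binom R2+1$ matrices $\mathbf G_j$.

Given a nonsingular matrix $\mathbf U$, scale its columns to unit length and put

$$\mathbf H(\mathbf U)=(\mathbf U\mathbf U^H)^{1/2}. \tag{3}$$

This matrix is a continuous function of the unordered set of lines spanned by the columns. Its inverse maps these lines to mutually orthogonal ones. The rules

$$\mathcal A\mapsto\mathbf G_j\cdot\mathbf H(\mathbf U^{(3)})^{-1} \tag{4}$$

are therefore complete for $\mathsf T^\circ(R)$, and they are continuous by Lemma 1. If $\mathbf U^{(3)}$ is unitary, then $\mathbf H=\mathbf I$. This proves the upper bound.

Eq. (4) involves the unknown factors, so it establishes existence only. If rules that need no computation are wanted, apply Lemma 2 to all $R$-tuples of distinct lines in $\mathbb F^K$. It shows that $R(K-1)+1$ generic constant rules are complete for $\mathsf T(R,K)$.

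For the lower bound we use Čech cohomology, which agrees with singular cohomology on manifolds. Coefficients are $\mathbb Z/2$ or, for $\mathbb F=\mathbb C$, possibly $\mathbb Q$. We need three classical facts.

**(F1)** If a metrizable space is the union of subsets $Y_1,\dots,Y_N$, and the class $\alpha_j$ restricts to zero on $Y_j$, then $\alpha_1\cdots\alpha_N=0$. For open sets this is the usual cup product argument [8]. The general case follows because a class that vanishes on a subset of a metrizable space vanishes on a neighbourhood of it [14].

**(F2)** An $\mathbb F$-line bundle has an Euler class of degree $\delta$. It is additive under tensor products, and it vanishes if the bundle is trivial [15].

**(F3)** Let $x_r$ be the Euler class of the line bundle $\ell_r$ on $\mathrm{Fl}_R$. The cohomology ring of $\mathrm{Fl}_R$ is the polynomial ring in the $x_r$ modulo the elementary symmetric polynomials. Its top part has polynomial degree $\binom R2$ and dimension one. A monomial of this degree is nonzero exactly when its exponents are a permutation of $0,1,\dots,R-1$ [16, 17].

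For a flag $\ell$, choose unit vectors $U_r\in\ell_r$, and let $E_r$ be the standard basis vectors. The tensor

$$\mathcal A(\ell)=\sum_{r=1}^R E_r\circ\overline{U_r}\circ U_r \tag{5}$$

does not depend on the choice of the $U_r$. It is continuous in $\ell$ and has unitary factor matrices.

Suppose that $N$ rules are complete for the tensors (5). Let $Y_j\subset\mathrm{Fl}_R$ be the set on which rule $j$ is defined and separates. By (2), the bilinear form $(U,V)\mapsto\det[\mathbf GU,\mathbf GV]$ trivializes $\ell_r\otimes\ell_s$ over $Y_j$. Hence $x_r+x_s$ vanishes on $Y_j$ for all $r\neq s$. Since $x_1+\dots+x_R=0$, we have

$$\sum_{s\neq r}(x_r+x_s)=(R-2)\,x_r .$$

Take coefficients $\mathbb Q$ in the complex case, and $\mathbb Z/2$ in the real case with $R$ odd. Then $R-2$ is invertible, so every $x_r$ vanishes on every $Y_j$. By (F1), all monomials of degree $N$ are zero. By (F3), $N>\binom R2$.

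In the real case with $R$ even, restrict to the flags with $\ell_R=\mathbb RE_R$. They form a copy of $\mathrm{Fl}_{R-1}$, on which $x_R=0$. Again each $x_r=x_r+x_R$, $r<R$, vanishes on each $Y_j$, so $N>\binom{R-1}2$. This completes the proof of Theorem 1. ∎

As an illustration, take $R=3$ and three constant rules with null vectors $V_1,V_2,V_3$. Rule $j$ fails on (5) when $V_j$ is orthogonal to some $U_r$. Choosing $U_1\perp V_1,V_2$ and then $U_2\perp U_1,V_3$ defeats all three. Theorem 1 says that such a frame still exists when the rules react continuously to the frame.

## 3. CASE 1: ARBITRARY EIGENVALUE PROBLEMS

The proof above uses the linearity of the pencil in the slices. One may hope to do better with matrices built from products, inverses and conjugates of slices. We now retain only the fact that each term receives its own eigenvalue.

A *labelling* on a set of tensors assigns a point $\lambda(\mathcal A,\mathcal S)\in\mathbb P^1$ to each tensor $\mathcal A$ in the set and each term $\mathcal S$ of $\mathcal A$. It must be continuous in $(\mathcal A,\mathcal S)$, and different terms of one tensor must receive different points.

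A pencil rule gives a labelling on the set where it separates. So does any continuously constructed matrix with simple eigenvalues whose eigenvectors are the columns of $\mathbf U^{(1)}$. Let $L(R,K)$ be the least number of labellings whose domains cover $\mathsf T(R,K)$. Clearly $L(R,2)=1$.

**Theorem 2** *Let $\mathbb F=\mathbb R$ or $\mathbb C$, $R\geqslant5$, $K\geqslant3$, and $m=\min(K-1,\lfloor (R-1)/2\rfloor)$. Then*

$$\frac{(R-1)(m-1)}8<L(R,K)\leqslant\min\left(\binom R2,\ R(K-1)\right)+1 . \tag{6}$$

*In particular, $L(R,K)$ is of order $R\min(R,K)$. If $K\geqslant2R-1$, then*

$$\frac{R^2}2-4R^{5/3}\leqslant L(R,K)\leqslant\binom R2+1 . \tag{7}$$

The upper bounds follow from Section 2. Use either the $R(K-1)+1$ constant rules, or the $\binom R2+1$ assignments $[\mathbf G_j\mathbf H(\mathbf U^{(1)})^{-1}U_r^{(1)}]$, each on the set where it gives $R$ distinct points.

The family (5) is of no use for the lower bounds, because the vectors $E_r$ label its terms. We need families along which terms change places. From here on, all coefficients are $\mathbb Z/2$.

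Let $\Gamma=(\mathbb Z/2)^k$ act freely on a compact manifold $Z$. Let $\sigma_i$ be the real line bundle on $Z/\Gamma$ given by the character that is $-1$ on the $i$th generator and $1$ on the others. Let $w_i$ be its Euler class.

A *swap family* is a continuous map $z\mapsto(\mathcal S_1(z),\dots,\mathcal S_R(z))$ that lists the terms of a tensor in the class considered. We require that the $i$th generator interchange $\mathcal S_{2i-1}$ and $\mathcal S_{2i}$ and fix the other terms, and that $2k<R$.

**Lemma 3** *If a swap family exists and $\prod_i w_i^{\delta n_i}\neq0$, then more than $\sum_i n_i$ labellings are needed.*

*Proof.* The tensor $\sum_r\mathcal S_r(z)$ is a continuous function on $Z/\Gamma$. Let $Y\subset Z/\Gamma$ be the preimage of the domain of one labelling. The term $\mathcal S_R$ is fixed by $\Gamma$, so its label is a map $Y\to\mathbb P^1$. Let $\eta$ be the pullback of the tautological line bundle under this map.

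For $z$ above $Y$, represent the label of $\mathcal S_r(z)$ by $P_r\in\mathbb F^2$, and consider

$$\frac{\det[P_{2i-1},P_{2i}]}{\det[P_{2i-1},P_R]\,\det[P_{2i},P_R]}\;P_R\otimes P_R .$$

This nonzero element of $\eta\otimes\eta$ does not depend on the representatives. It changes sign under the $i$th generator and is fixed by the others. It therefore trivializes $(\sigma_i\otimes_{\mathbb R}\mathbb F)\otimes\eta\otimes\eta$ over $Y$.

The Euler class of $\sigma_i\otimes_{\mathbb R}\mathbb F$ is $w_i^\delta$, and that of $\eta\otimes\eta$ is zero modulo 2. Hence every $w_i^\delta$ vanishes on $Y$. If $N$ labellings suffice, (F1) shows that every product of $N$ classes $w_i^\delta$ is zero. Thus $N>\sum_i n_i$. ∎

*Proof of the lower bound in (6).* Put $b=\lfloor(R-1)/(2m)\rfloor$ and $k=bm$. Let $Z$ be the product of $b$ copies of the group of unitary $(m\times m)$ matrices. Call their columns $Z_1,\dots,Z_k$, and let the $i$th generator change the sign of $Z_i$.

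Split $\mathbb F^R=\mathbb F^k\oplus(\mathbb F^m)^b\oplus\mathbb F^{R-2k}$. Let $\hat Z_i$ be $Z_i$ placed in the copy of $\mathbb F^m$ that belongs to its matrix. Define

$$\begin{aligned}
\mathcal S_{2i-1},\ \mathcal S_{2i}&=(E_i\pm\hat Z_i)\circ(E_i\pm\hat Z_i)\circ(i,\pm Z_i,0,\dots,0), && i\leqslant k,\\
\mathcal S_r&=E_r\circ E_r\circ(r,1,0,\dots,0), && r>2k .
\end{aligned}$$

The vectors in each of the first two modes are mutually orthogonal. Those in the third mode are distinct and have the form $(t,V)$ with $t>0$ and $\|V\|=1$, so no two are collinear. This is a swap family in $\mathsf T(R,K)$.

Consider one unitary factor. In the real case its quotient is $\mathrm{Fl}_m$, and $w_i=x_i$. In the complex case its quotient is the fibre product over $\mathrm{Fl}_m$ of the unit circle bundles of $\ell_i\otimes\ell_i$. Their Euler classes vanish modulo 2, so by the Gysin sequence the cohomology of $\mathrm{Fl}_m$ injects. Moreover, $\ell_i$ pulls back to $\sigma_i\otimes\mathbb C$, so $x_i$ pulls back to $w_i^2$.

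In both cases (F3) gives $\prod_{i=1}^m w_i^{\delta(i-1)}\neq0$. The Künneth formula and Lemma 3 yield

$$L(R,K)>b\binom m2\geqslant\frac{R-1}{4m}\binom m2=\frac{(R-1)(m-1)}8 .\qquad∎$$

For (7) we use the whole flag manifold. If $K\geqslant2R-1$, Whitney's embedding theorem provides a continuous injection $\varphi:\mathbb P^{R-1}\to\mathbb F^{K-1}$. Take $Z=\mathrm{Fl}_R$, let the $i$th generator interchange $\ell_{2i-1}$ and $\ell_{2i}$, and put

$$\mathcal S_r(\ell)=U_r\circ\overline{U_r}\circ(1,\varphi(\ell_r)), \tag{8}$$

with $U_r$ a unit vector in $\ell_r$. For any $k<R/2$, this is a swap family in $\mathsf T(R,K)$. The next lemma translates the hypothesis of Lemma 3 into a statement about polynomials.

**Lemma 4** *If $\prod_{i=1}^k(x_{2i-1}+x_{2i})^{d_i}\neq0$ on $\mathrm{Fl}_R$, then $\prod_{i=1}^k w_i^{\delta(d_i+1)}\neq0$ on $\mathrm{Fl}_R/\Gamma$.*

*Proof.* Let $B$ be the partial flag manifold that records the planes $\ell_{2i-1}+\ell_{2i}$, $i\leqslant k$, and the remaining lines. The map $\mathrm{Fl}_R\to B$ is an iterated projective bundle, so it is injective in cohomology.

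Let $\xi_i$ be the real vector bundle on $B$ of traceless self-adjoint operators on the $i$th plane. It has rank $\delta+1$, and its pullback to $\mathrm{Fl}_R$ is $\mathbb R\oplus\mathrm{Hom}(\ell_{2i-1},\ell_{2i})$. By injectivity, its total Stiefel–Whitney class is $1+y_i$, where $y_i$ has degree $\delta$ and pulls back to $x_{2i-1}+x_{2i}$.

By passing to eigenspaces, a real line in $\xi_i$ corresponds to an unordered splitting of the plane into orthogonal lines. Thus $\mathrm{Fl}_R/\Gamma$ is the fibre product over $B$ of the real projective bundles of the $\xi_i$, with tautological bundles $\sigma_i$.

By the projective bundle theorem [15], its cohomology is free over that of $B$, with basis $\prod_i w_i^{e_i}$, $0\leqslant e_i\leqslant\delta$, and with relations $w_i^{\delta+1}=y_iw_i$. Consequently

$$\prod_i w_i^{\delta(d_i+1)}=\prod_i y_i^{d_i}\cdot\prod_i w_i^\delta\neq0 .\qquad∎$$

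It remains to find a nonzero product of nearly maximal degree. The difficulty is cancellation modulo 2. We arrange the exponents so that one monomial arises in exactly one way.

**Lemma 5** *For $R>512$ there exist $k<R/2$ and $d_1,\dots,d_k$ such that $\prod_i(x_{2i-1}+x_{2i})^{d_i}\neq0$ on $\mathrm{Fl}_R$ and*

$$\sum_i d_i\geqslant\frac{R^2}2-4R^{5/3}.$$

*Proof.* *Step 1: a criterion.* Consider the commutative algebra over $\mathbb Z/2$ generated by $\theta_0,\dots,\theta_{R-1}$ with relations $\theta_n^2=0$. Put $\theta_n=0$ for $n\geqslant R$. For a polynomial $p(x,y)$, obtain $\langle p\rangle$ by replacing each monomial $x^sy^t$ by $\theta_s\theta_t$. We claim that

$$\langle p_1\rangle\cdots\langle p_k\rangle\neq0\quad\Longrightarrow\quad\prod_i p_i(x_{2i-1},x_{2i})\neq0\ \text{ on }\mathrm{Fl}_R. \tag{9}$$

By (F3), the linear map $x_1^{n_1}\cdots x_R^{n_R}\mapsto\theta_{n_1}\cdots\theta_{n_R}$ computes the top-degree component of a cohomology class. Choose a monomial that occurs in $\prod_i\langle p_i\rangle$, and let $\theta_{n_{2k+1}},\dots,\theta_{n_R}$ be the generators missing from it. Every other monomial of this product contains one of these generators. The map therefore sends $\prod_i p_i\cdot\prod_{r>2k}x_r^{n_r}$ to $\theta_0\cdots\theta_{R-1}\neq0$. This proves (9).

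*Step 2: the polynomials.* Let $q$ be the power of two with $R^{2/3}\leqslant q<2R^{2/3}$. In this proof put $a=q/2$ and $m=\lfloor R/q\rfloor$, so that $4\leqslant m\leqslant a$. It suffices to obtain a nonzero product after also setting $\theta_n=0$ for $n\geqslant qm$. For $0\leqslant u,v<a$ and $i\geqslant0$, write

$$\alpha_{u,i}=\theta_{u+qi},\qquad\beta_{v,i}=\theta_{a+v+qi}.$$

These are distinct generators for $i<m$, and are zero for $i\geqslant m$.

Put $m_0=m$. As long as $m_h>0$, let $c_h+1$ be the least power of two that is at least $m_h$, and put $m_{h+1}=c_h+1-m_h<m_h$. The integer intervals $J_h=[m_{h+1},m_h)$ partition $[0,m)$. For $j\in J_h$ put $j'=c_h-j$. This defines an involution of each $J_h$.

For each pair $(u,j)$ with $0\leqslant j<m$ and $0\leqslant u<a-j$, take

$$p_{u,j}=x^u\,y^{a+u+j}\,(x+y)^{qc_h},\qquad j\in J_h .$$

The number $k$ of pairs satisfies $2k=qm-m(m-1)<R$. Since $q$ and $c_h+1$ are powers of two, we have $(x+y)^{qc_h}=\sum_{i=0}^{c_h}x^{qi}y^{q(c_h-i)}$ modulo 2. Hence

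$$\langle p_{u,j}\rangle=\sum_{i=0}^{c_h}\alpha_{u,i}\,\beta_{u+j,\,c_h-i}. \tag{10}$$

*Step 3: no cancellation.* Selecting $i=j$ in every factor (10) gives

$$\mu=\prod_{(u,j)}\alpha_{u,j}\,\beta_{u+j,j'},$$

which is a product of distinct generators. Suppose that a selection $i=i(u,j)$ also gives $\mu$.

We first show, by induction on $h$, that $j\in J_h$ implies $i\in J_h$. The number of generators in $\mu$ with second index in any $J_g$ is twice the number of pairs with $j\in J_g$. By the induction hypothesis, the pairs belonging to $J_0,\dots,J_{h-1}$ thus use up all generators of $\mu$ with second index at least $m_h$. (For $h=0$ there are none.) A pair with $j\in J_h$ must then have $i<m_h$ and $c_h-i<m_h$. These inequalities say that $i\in J_h$.

The selected term is therefore $\alpha_{u,i}\beta_{u+j,i'}$. Give $\alpha_{u,i}$ the weight $i^2+2ui$, and $\beta_{v,i'}$ the weight $-2vi$. The selected term has weight $(i-j)^2-j^2$, while $\mu$ has weight $-\sum_{(u,j)}j^2$. It follows that

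$$\sum_{(u,j)}\big(i(u,j)-j\big)^2=0 .$$

So $\mu$ arises exactly once. By (9), the product of the $p_{u,j}$, each in its own pair of variables, is nonzero on $\mathrm{Fl}_R$. The same then holds for its divisor formed by the powers of the sums.

*Step 4: the degree.* The pair $(u,j)$ has exponent $q(j+j')$. We have $\sum_j(j+j')=m(m-1)$ and $\sum_j jj'\leqslant\sum_j j^2\leqslant m^3/3$. Therefore

$$\begin{aligned}
\sum_i d_i=q\sum_{j<m}(a-j)(j+j')&\geqslant\frac{qm(qm-q)}2-\frac23\,qm^3\\
&\geqslant\frac{(R-q)(R-2q)}2-\frac{2R^3}{3q^2}\\
&\geqslant\frac{R^2}2-3R^{5/3}-\frac23R^{5/3}.\qquad∎
\end{aligned}$$

The lower bound in (7) is trivial for $R\leqslant512$. For larger $R$ it follows by applying Lemmas 5, 4 and 3 to the family (8). This completes the proof of Theorem 2.

## 4. CASE 2: $R=I_3$

The rank may now exceed $I_1$ and $I_2$. Write $U\wedge V=UV^T-VU^T$. Let $\mathsf C(I_1,I_2,R)$ be the set of $(I_1\times I_2\times R)$ tensors (1) that satisfy the Case 2 assumptions of [2]: $\mathbf U^{(3)}$ is nonsingular, the matrices $U_r^{(1)}U_r^{(2)T}$ are linearly independent, and so are the tensors

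$$\mathcal V_{tu}=(U_t^{(1)}\wedge U_u^{(1)})\circ(U_t^{(2)}\wedge U_u^{(2)}),\qquad t<u .$$

We use the following result of [2, Section 3]. There is a homogeneous linear system for symmetric $(R\times R)$ matrices, with coefficients quadratic in $\mathcal A$, whose solution space on this class is

$$\mathsf M(\mathcal A)=\mathrm{span}\{W_1W_1^T,\dots,W_RW_R^T\},\qquad\mathbf W=(\mathbf U^{(3)})^{-T}.$$

This space has constant dimension, so it locally has a continuous basis. Such a basis forms a tensor in $\mathsf T^\circ(R)$. By Lemma 1, the lines spanned by the $W_r$ are unique and locally continuous. The same holds for the terms of $\mathcal A$: if $\mathbf A$ is its $(I_1I_2\times R)$ unfolding, the $r$th term unfolds to $\mathbf A\mathbf WE_rE_r^T\mathbf W^{-1}$.

Labellings are defined as before. A continuously chosen pencil in $\mathsf M(\mathcal A)$ gives one wherever it is regular with distinct eigenvalues.

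**Theorem 3** *Let $\mathbb F=\mathbb R$ or $\mathbb C$.*

*(a) There are $\binom R2+1$ continuous choices of a pencil in $\mathsf M(\mathcal A)$ such that, for each $\mathcal A\in\mathsf C(I_1,I_2,R)$, one of the pencils is regular with distinct eigenvalues.*

*(b) Let $m\geqslant2$ satisfy $I_1,I_2\geqslant2m+2$ and*

$$1\leqslant R-2m\leqslant\tfrac12(I_1-2m-1)(I_2-2m-2).$$

*Then more than $\binom m2$ labellings are needed to cover $\mathsf C(I_1,I_2,R)$.*

*Proof.* (a) Scale the $W_r$ to unit length. Put $Q_r=\mathbf H(\mathbf W)^{-1}W_r$ and $V_r=\overline{Q_r\otimes Q_r}$. The lines spanned by the $V_r$ are distinct and depend smoothly on the flag spanned by the $Q_r$. Apply Lemma 2 to them to obtain $\binom R2+1$ matrices $\mathbf G_j\in\mathbb F^{2\times R^2}$. The $j$th pencil consists of the two matrices

$$\sum_r(\mathbf G_jV_r)_t\;W_rW_r^T,\qquad t=1,2 .$$

They depend neither on the order nor on the phases of the $W_r$, and are thus continuous in $\mathcal A$. For some $j$ the vectors $\mathbf G_jV_r$ are pairwise independent, as required.

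(b) Dastidar, Weicht and Wein [18, Lemma 2.2 and Theorem 2.5] proved that generic real factor matrices with $n_1$ and $n_2$ rows and at most $(n_1-1)(n_2-2)/2$ columns satisfy both independence assumptions above. We may therefore fix a tensor in $\mathsf C(I_1-2m,I_2-2m,R-2m)$.

Form its direct sum with the $(2m\times2m\times2m)$ tensor whose terms are

$$(E_i,\pm Z_i)\circ(E_i,\pm Z_i)\circ(E_i,\pm Z_i),\qquad1\leqslant i\leqslant m,$$

where $[Z_1,\dots,Z_m]$ ranges over the unitary matrices. In the direct sum, $\mathbf U^{(3)}$ is nonsingular and the rank-1 matrices are independent.

The $\mathcal V_{tu}$ fall into three groups with disjoint supports. Within the fixed block they are independent by construction. Within the moving block they are independent because its factor matrices are nonsingular. For $t$ and $u$ in different blocks, one subarray of $\mathcal V_{tu}$ is, up to the order of its indices, the outer product of $U_t^{(1)}U_t^{(2)T}$ and $U_u^{(1)}U_u^{(2)T}$. These products are independent as well.

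We thus have a swap family in $\mathsf C(I_1,I_2,R)$, parametrized by one unitary group. The proof of (6) showed that $\prod_{i=1}^m w_i^{\delta(i-1)}\neq0$. Lemma 3 gives the result. ∎

For example, let $I_1=I_2=I$ and $I\leqslant R\leqslant cI$, with $c$ fixed. For large $I$ we may take $m=\lfloor I/4\rfloor$. The number of eigenvalue problems needed is then of order $R^2$.

## 5. CONCLUSION

Each noise-free tensor considered here can be decomposed by means of one matrix pencil, but that pencil cannot be taken from a short list of continuous candidates. For cubic tensors with nonsingular factor matrices and $R\geqslant3$, the shortest list of slice pencils has exactly $R(R-1)/2+1$ entries, over $\mathbb C$ and, for odd $R$, over $\mathbb R$. Thus the degeneracy behind the instability result of [5] survives both adaptation to the data and selection among quadratically many candidates.

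Arbitrary eigenvalue problems do not remove it. In Case 1, three slices already require a number of candidates linear in $R$, and $2R-1$ slices require asymptotically $R^2/2$. This is a reason for decomposing the matrices simultaneously that does not involve noise. The exact value of $P(R)$ for real data and even $R$ remains open, as does the leading constant of $L(R,K)$ for $3\leqslant K<2R-1$.
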